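# The logarithm is the critical transformation for upwind schemes for a Hamilton–Jacobi–Bellman equation with singularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Hamilton–Jacobi–Bellman (HJB) equation with singular initial condition that arises in portfolio liquidation when absolute risk aversion lies between two positive constants. Lazgham (2016) discretizes this equation after taking the logarithm of the value function. We ask whether that choice matters. We apply the same upwind differences to $(-V)^\theta$, where $\theta=0$ stands for the logarithm, on a bounded set of positions and with the infinite initial value replaced by a large penalty. For $\theta<0$ the implicit scheme converges for every strictly convex superlinear cost, with no relation between the step sizes and the penalty. For $\theta>0$, which includes the untransformed equation, no Courant–Friedrichs–Lewy condition ensures convergence for all penalties. For $\theta=0$ and a cost $\phi(\|\xi\|)$, such a condition exists if and only if $\int^\infty v^{-2}\log\phi(v)\,dv<\infty$. For $\theta\ge0$, costs of power growth and comparable time and position steps, we find the exact size of a flat penalty at which convergence is lost. At that size the scheme converges to the value function with an explicit time delay.

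## 1. Introduction

In this paper we study how the convergence of a finite difference scheme for a singular HJB equation depends on the unknown in which the scheme is written. The equation comes from an expected utility maximization problem with finite fuel constraint; see Schied et al. (2010). The constraint forces the value function $V$ to equal $-\infty$ when the remaining time is zero and the position is not.

Lazgham (2016) constructs upwind schemes for the logarithm of the value function. The logarithm serves there to remove exponential growth, so that the method of Barles and Souganidis (1991) can be adapted. Since a smooth monotone change of unknown gives an equivalent HJB equation, one might expect that it is only a device of the proof.

A simple case suggests otherwise. Take one asset without drift or volatility, the utility $-e^{-r}$ and the cost $\xi^2/4$, and discretize only the position, with step $h$. Let $c$ be the value of $\log(-V)+r$ at the first node. According to whether we apply the upwind difference to $V$, to $\log(-V)$ or to $1/V$, we obtain

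$$\dot c=-\frac{(1-e^{-c})^2}{h^2},\qquad \dot c=-\frac{c^2}{h^2},\qquad \dot c=-\frac{(e^{c}-1)^2}{h^2}.$$

The three equations agree to leading order for small $c$. But the solutions of the first cannot come down from infinity, whereas those of the other two can.

We settle the question for the fully discrete schemes in the unknowns $(-V)^\theta$. We allow any dimension and any utility whose absolute risk aversion lies between two positive constants.

- Negative powers always give a convergent implicit scheme, which can even be started from the exact singular condition.
- Positive powers diverge when the initial penalty is large, however small the time step.
- The logarithm is the borderline case. For costs depending on a norm of the trading rate, an integral test decides to which side it belongs. Polynomial costs pass the test and exponential costs fail it.

These statements are Theorem 4.9 and Corollary 4.10. For costs of power growth, flat penalties and comparable time and position steps, Theorem 4.11 describes the transition. A monotone and consistent scheme then converges, at the critical penalty, to the value function *at the wrong time*.

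Let us compare this with earlier work. The convergence proofs of Lazgham (2016) concern one asset and symmetric costs of polynomial growth. They assume bounds on the derivatives of the solution (his Assumption 4.5) and use them also for the numerical solution. We need no such assumption. Guilbaud et al. (2013) prove convergence of a monotone scheme for an impulse control model of liquidation.

Ackermann et al. (2026) obtain error estimates for the implicit Euler method for scalar backward stochastic differential equations with infinite terminal value. They start the method from an asymptotic expansion and assume an integral condition of the type of Keller (1957) and Osserman (1957). There is no position grid in their setting, and the condition belongs to the continuous problem. Here the continuous problem is finite for every superlinear cost, and the integral condition is created by the grid.

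An upwind scheme can also be read as a model with Poisson executions. Small-order limits of such models were established by Bayraktar and Ludkovski (2014) for a risk-neutral trader, and by Guéant and Lehalle (2015) for exponential utility with a finite terminal penalty. Finally, passing from $W=\log(-V)$ to $e^{-W}$ is the Kružkov transform, whose numerical use for minimum time problems is classical; see Bardi and Falcone (1990). We are not aware of earlier results on the critical role of the logarithm or on the delay.

Our schemes use a bounded set of positions $|x|\le\rho$ and an unbounded grid of revenues. Their limit is therefore the value function with position limit $\rho$. We prove that this function tends to the unconstrained one as $\rho\to\infty$. We do not study rates of convergence.

## 2. Modeling framework

Let $B$ be an $m$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. Let $\sigma\in\mathbb R^{d\times m}$, $\Sigma=\sigma\sigma^\top$ and $a(x)=x^\top\Sigma x/2$, and let $b\in\mathbb R^d$ be orthogonal to $\ker\Sigma$. Throughout, $|x|=\sum_j|x_j|$.

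The cost $f:\mathbb R^d\to[0,\infty[$ is strictly convex, with $f(0)=0$ and $f(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$. We impose no upper bound on its growth, and we write

$$\overline f(v)=\max_{|\xi|=v}f(\xi),\qquad \underline f(v)=\min_{|\xi|=v}f(\xi).$$

A progressively measurable rate $\xi$ generates the position and the revenues

$$X_t=x-\int_0^t\xi_s\,ds,\qquad R_t=r+\int_0^tX_s^\top\sigma\,dB_s+\int_0^t\big(b\cdot X_s-f(\xi_s)\big)\,ds.$$

It is *admissible* for the horizon $T$ if $X_T=0$ and $\mathbb E\int_0^T(a(X_t)+f(\xi_t))\,dt<\infty$. By superlinearity, this is the class used by Lazgham (2016). The value function is

$$V(T,x,r)=\sup_{\xi\text{ admissible}}\mathbb E[u(R_T)],$$

where $u\in C^2(\mathbb R)$ satisfies $u'>0$ and $0<A_1\le -u''/u'\le A_2$.

Such a function is bounded above, and we normalize it by $\sup u=0$. We set

$$\ell=-u,\qquad \psi=\log\ell,\qquad W=\log(-V).$$

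Integrating $A_1u'\le-u''\le A_2u'$ over $[r,\infty[$ gives $A_1\ell\le u'\le A_2\ell$. Hence

$$A_1\le-\psi'\le A_2,\qquad |\psi''|\le A_2^2. \tag{2.1}$$

## 3. Auxiliary HJB equations, position limits and smooth subsolutions

Define

$$\mathcal L^\xi U=a(x)U_{rr}+(b\cdot x-f(\xi))U_r-\xi\cdot\nabla_xU,\qquad \mathcal H^\xi[\varphi]=\mathcal L^\xi\varphi+a(x)\varphi_r^2 .$$

The HJB equation for $U=-V$ is $U_t=\inf_\xi\mathcal L^\xi U$, and the one for $W$ is $W_t=\inf_\xi\mathcal H^\xi[W]$. The initial value of $W$ is $\psi(r)$ for $x=0$ and $+\infty$ otherwise.

For $\theta\in\mathbb R$ let

$$g(z)=\frac{e^{\theta z}-1}{\theta}\quad(\theta\ne0),\qquad g(z)=z\quad(\theta=0).$$

The equation for $Z=g(W)$ is then

$$Z_t=\inf_\xi\mathcal L^\xi Z+(1-\theta)\,a(x)\frac{Z_r^2}{1+\theta Z}. \tag{3.1}$$

We will identify the limits of our schemes directly with a value function, so no uniqueness theorem for (3.1) is needed.

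Call an admissible strategy *simple* if it is bounded, adapted to the filtration of $B$, and constant on each interval $[t_j,t_{j+1}[$ of a finite deterministic partition. For $t>0$ and $|x|<\rho$, set

$$U^\rho(t,x,r)=\inf\big\{\mathbb E[\ell(R_t)]:\ \xi\text{ simple with horizon }t,\ |X|\le\rho\big\},\qquad W^\rho=\log U^\rho .$$

**Lemma 3.1.**

1. *$U^\rho$ is nonincreasing in $t$ and convex, hence continuous, in $(\rho,x,r)$. Moreover, $W^\rho(t,0,r)\le\psi(r)$, and the difference quotients of $W^\rho$ in $r$ lie in $[-A_2,-A_1]$.*
2. *$W^\rho-\psi$ is locally bounded and locally Lipschitz in $(t,x)$, uniformly in $r$.*
3. *If $\xi$ is constant, $0<s<t$ and $|x|,|x-s\xi|<\rho$, then $U=U^\rho$ satisfies*

$$U(t,x,r)\le\mathbb E\big[U(t-s,x-s\xi,R_s)\big]. \tag{3.2}$$

*Proof.* (1) Strategies can be extended by zero, and the zero strategy is available at $x=0$. Convexity holds because $R_t$ is concave in $(x,r,\xi)$ and $\ell$ is convex and decreasing. By (2.1), the bounds on the difference quotients hold for $\log\mathbb E[\ell(R_t)]$ for each strategy, and they pass to the infimum.

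(2) Jensen's inequality gives $U^\rho\ge\ell(r+Ct)$. The linear strategy gives $U^\rho\le\ell(r)\,\mathbb E[e^{A_2|R_t-r|}]\le C\ell(r)$, locally uniformly in $t>0$. Thus $U^\rho/\ell$ is bounded above and away from zero. Being convex in $x$, it is locally Lipschitz in $x$, uniformly in $r$.

For the time variable, take a strategy for $(t,x)$ and write $R_t=r+N+D-Q$, where the three terms are the stochastic integral, the drift and the cost. For $\lambda\in\,]0,1[$, run this strategy with the Brownian motion $\lambda^{-1/2}B_{\lambda\,\cdot}$ and set $X'_s=\lambda X_{s/\lambda}$. This is a simple strategy for $(\lambda t,\lambda x)$, with revenues

$$r+\lambda^{3/2}N+\lambda^2D-\lambda Q=\lambda R_t+(1-\lambda)\Big(r-\frac{\lambda N}{1+\sqrt\lambda}-\lambda D\Big).$$

Since $|X|\le\rho$, the exponential moments of $N$ and $D$ are bounded independently of the strategy. Convexity of $\ell$ yields

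$$U^\rho(\lambda t,\lambda x,r)\le U^\rho(t,x,r)+C(1-\lambda)\ell(r).$$

Together with monotonicity in $t$ and the Lipschitz bound in $x$, this proves (2).

(3) Use $\xi$ up to time $s$, and divide $[-M,M]$ into finitely many intervals of length at most $\eta$. If $R_s$ falls into one of them, continue with a simple strategy that is optimal up to a factor $e^\eta$ at its midpoint. Otherwise continue linearly. The expected loss of this simple strategy is at most

$$e^{(1+A_2)\eta}\,\mathbb E[U^\rho(t-s,x-s\xi,R_s)]+C\,\mathbb E\big[\ell(R_s)\mathbf 1_{\{|R_s|>M\}}\big].$$

Let $\eta\to0$ and $M\to\infty$. ∎

The next lemma uses the familiar idea of mollifying a subsolution of a Bellman equation; see Krylov (2000).

**Lemma 3.2.** *Let $\rho<\rho'$, $0<\varepsilon<T$ and $\eta>0$. On $[\varepsilon,T]\times\{|x|\le\rho\}\times\mathbb R$ there is a smooth function $\varphi$, with bounded derivatives of each positive order, such that*

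$$|\varphi-W^{\rho'}|\le\eta,\qquad A_1\le-\varphi_r\le A_2,\qquad \varphi_t\le\mathcal H^\xi[\varphi]+\eta\quad\text{for all }\xi\in\mathbb R^d .$$

*Proof.* We work on a slightly larger compact set of points $(t,x)$. Let $\widetilde U$ be the convolution of $U^{\rho'}$ in $r$ with a smooth density of small support. It is locally Lipschitz, and $|\partial_r^j\widetilde U|\le C_j\ell$. It satisfies (3.2), since the dynamics commute with translations in $r$. Expanding (3.2) as $s\downarrow0$ gives $\widetilde U_t\le\mathcal L^\xi\widetilde U$ at each point of differentiability, hence almost everywhere.

Next let $\Phi$ be the convolution of $\widetilde U$ in $(t,x)$ with a smooth density supported in a ball of radius $\delta$. Only the coefficients $a(x)$ and $b\cdot x$ fail to commute with this operation. Therefore $\Phi_t\le\mathcal L^\xi\Phi+C\delta\ell$, with $C$ independent of $\xi$ and $\delta$.

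Both convolutions preserve the inequalities $A_1U\le-U_r\le A_2U$. Moreover, $\Phi$ is comparable to $\ell$, and each derivative of $\Phi$ is $O(\ell)$. By Lemma 3.1, $\varphi=\log\Phi$ has the required properties if the first support and then $\delta$ are small enough. ∎

We now check that neither the position limit nor the restriction to simple strategies changes the problem in the limit.

**Proposition 3.3.** *As $\rho\to\infty$, $W^\rho$ decreases pointwise to $W$.*

*Proof.* Fix $(T,x,r)$ and put $U^\infty=\inf_\rho U^\rho(T,x,r)$. We must show that $U^\infty\le\mathbb E[\ell(R_T)]$ for each admissible strategy for which the right-hand side is finite.

We have $\int_t^Tb\cdot X_s\,ds=\int_t^T(s-t)\,b\cdot\xi_s\,ds$. Superlinearity therefore gives $\mathbb E[R_T\mid\mathcal F_t]\le R_t+C$. By Jensen's inequality and (2.1),

$$\ell(R_t)\le C\,\mathbb E[\ell(R_T)\mid\mathcal F_t]. \tag{3.3}$$

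*First case: $|X|\le\rho$ for some constant $\rho$.* Let $\rho'>\rho$, and take $\varphi$ from Lemma 3.2 on the time interval $[\varepsilon,T+\varepsilon]$. By Itô's formula, $\exp(\eta t+\varphi(\varepsilon+T-t,X_t,R_t))$ is a local submartingale. By (3.3) it is a submartingale. Using $\varphi(\varepsilon,0,\cdot)\le\psi+\eta$ and letting $\eta,\varepsilon\to0$, we obtain $U^{\rho'}(T,x,r)\le\mathbb E[\ell(R_T)]$.

*Second case: $X$ is arbitrary.* We use the change of measure of Schied et al. (2010). Put

$$L(x,\xi)=A_1f(\xi)+A_1^2a(x)-A_1b\cdot x .$$

Since $b\perp\ker\Sigma$, we have $L\ge A_1f-C$. If $\mathcal E$ denotes the stochastic exponential of $-A_1\int X^\top\sigma\,dB$, then

$$e^{-A_1R_t}=e^{-A_1r}\,\mathcal E_t\exp\int_0^tL(X_s,\xi_s)\,ds. \tag{3.4}$$

By (2.1), $e^{-A_1R_T}$ is integrable. Applying (3.3) to the function $e^{-A_1\cdot}$ shows that $\mathcal E$ is dominated by a uniformly integrable martingale. It is thus a martingale.

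Let $I(s,y)$ be the least value of $\int_0^sL$ over deterministic paths from $y$ to $0$. For $|y|\le n$ and $0<s\le T$, we can choose paths of action at most $I(s,y)+1$ that are uniformly bounded and measurable in $(s,y)$. Indeed, if $s$ is below a threshold depending on $n$, the straight line will do, by Jensen's inequality. For the remaining $s$ we take the unique minimizer. Its action is bounded, and hence so is its length.

For $n>|x|$, follow $X$ until $T_n=\inf\{t:|X_t|\ge n\}\wedge T$, and then follow the chosen path. This is an admissible strategy with bounded positions. Its terminal revenues $R^{(n)}$ equal $R_T$ for all large $n$, almost surely. Conditioning (3.4) at $T_n$ gives

$$\mathbb E\big[e^{-A_1R^{(n)}}\big]\le\mathbb E\big[e^{-A_1R_{T_n}+I(T-T_n,X_{T_n})+1}\big]\le e\,\mathbb E\big[e^{-A_1R_T}\big].$$

Fix $\lambda=A_1/(4A_2)$. Let $R'$ be the terminal revenues of any simple strategy; they have all exponential moments. Since $\ell(z)\le\ell(0)(1+e^{-A_2z})$, the Cauchy–Schwarz inequality shows that $\ell(\lambda R^{(n)}+(1-\lambda)R')$ is bounded in $L^2$. Apply the first case to the convex combination of the two strategies and let $n\to\infty$. This gives

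$$U^\infty\le\mathbb E[\ell(\lambda R_T+(1-\lambda)R')]\le\lambda\,\mathbb E[\ell(R_T)]+(1-\lambda)\,\mathbb E[\ell(R')].$$

The infimum of the last expectation is $U^\infty$, and $\lambda$ does not depend on $R'$. The assertion follows. ∎

## 4. Numerical schemes and convergence results

From now on $\rho$ and $\theta$ are fixed.

### 4.1. The schemes

Let $\tau$, $h<\rho$ and $k$ be the steps in $t$, $x$ and $r$. For a function $w$ on the grid $\{x\in h\mathbb Z^d:|x|\le\rho\}\times k\mathbb Z$, put

$$\delta_r^\pm w=g\big(w(x,r\pm k)-w(x,r)\big),\qquad \delta_j^\pm w=g\big(w(x\pm he_j,r)-w(x,r)\big),$$

and

$$F^0[w]=\frac{a(x)}{k^2}\Big(\delta_r^+w+\delta_r^-w+(1-\theta)(\delta_r^+w)^2\Big)+\frac{(b\cdot x)^+\delta_r^+w+(b\cdot x)^-\delta_r^-w}{k},$$

$$F^\xi[w]=F^0[w]+\sum_{j=1}^d\frac{\xi_j^+\delta_j^-w+\xi_j^-\delta_j^+w}{h}+f(\xi)\frac{\delta_r^-w}{k}.$$

Let $F[w]=\inf_\xi F^\xi[w]$, where the infimum runs over those $\xi$ for which only grid points are used. The *implicit scheme* is

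$$\frac1\tau\,g(w^{n-1}-w^n)+F[w^n]=0,\qquad n\ge1. \tag{4.1}$$

This is the upwind discretization of (3.1) for $Z=g(w)$, divided by $e^{\theta w^n}$. The *explicit scheme* is $g(w^n-w^{n-1})=\tau F[w^{n-1}]$.

For $\theta=0$, $d=1$ and symmetric $f$, these are the schemes of Lazgham (2016, Sections 4.2 and 4.3), applied to $W$ as in his examples, apart from the treatment of the boundary. For $\theta=1$ they are Markov chain approximations of $V$ in the sense of Kushner and Dupuis (2001).

Let $\mathcal M$ be the class of grid functions $w$ such that $w-\psi$ is bounded and

$$A_1k\le w(x,r)-w(x,r+k)\le A_2k .$$

We always take $k$ so small that $g+(1-\theta)g^2$ is increasing on $[-A_2k,A_2k]$ and that $A_1/2\le\delta_r^-w/k\le2A_2$ on $\mathcal M$. By (2.1), there is $\Lambda\ge1$, independent of the steps, with $|F^0[\psi]|\le\Lambda$. We always take $2|\theta|\Lambda\tau\le1$, so that

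$$g(2\Lambda\tau)\ge\Lambda\tau,\qquad g(-2\Lambda\tau)\le-\Lambda\tau. \tag{4.2}$$

**Definition 4.1.** Let $(\tau,h,k)\to0$ along a sequence. A *penalization* is a corresponding sequence of initial values $w^0\in\mathcal M$ such that

- $w^0\ge\psi$ and $w^0(0,\cdot)=\psi$;
- $w^0-\psi\to\infty$ uniformly on $\{|x|\ge\delta\}$, for each $\delta>0$.

Its *size* is $K=\sup(w^0-\psi)$. The scheme *converges* if $w^n(x,r)-W^\rho(n\tau,x,r)\to0$ uniformly for $(n\tau,x,r)$ in compact subsets of $]0,\infty[\,\times\{|x|<\rho\}\times\mathbb R$.

Two examples are the *flat penalty* $w^0=\psi+K\mathbf 1_{\{x\neq0\}}$ with $K\to\infty$, and the *linear liquidation profile*

$$w^0(x,r)=\psi\big(r-\tau f(x/\tau)\big), \tag{4.3}$$

from which Lazgham (2016, Section 5) starts his computations.

We call $(\hat w^n)\subset\mathcal M$ a *subsolution* (resp., *supersolution*) if the left-hand side of (4.1) is nonnegative (resp., nonpositive).

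**Lemma 4.2.** *For $w^0\in\mathcal M$, the scheme (4.1) has a unique solution in $\mathcal M$. A subsolution that starts below it stays below it, and a supersolution that starts above it stays above it.*

*Proof.* Define $\widehat F$ like $F$, but with $w(x,r-k)-w(x,r)$ and $w(x,r)-w(x,r+k)$ replaced by their projections onto $[A_1k,A_2k]$. Then $\widehat F=F$ on $\mathcal M$. At each grid point $y$, $\widehat F[w](y)$ is a nondecreasing function of the differences $w(y')-w(y)$. It is Lipschitz on bounded sets of differences, uniformly in $y$: the coefficient of $f(\xi)$ is at least $A_1/2$, which confines the infimum to a bounded set of $\xi$.

Suppose that $|w^{n-1}-\psi|\le M-2\Lambda\tau$, and put

$$\mathcal Tw=w+\varepsilon\big(\tau^{-1}g(w^{n-1}-w)+\widehat F[w]\big).$$

For small $\varepsilon>0$, this map preserves order on $\{|w-\psi|\le3M\}$. On that set it also satisfies $\mathcal T(w+c)\le\mathcal Tw+(1-\varepsilon')c$ for constants $c\ge0$, with some $\varepsilon'>0$. By (4.2), $\mathcal T(\psi+M)\le\psi+M$ and $\mathcal T(\psi-M)\ge\psi-M$.

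Hence $\mathcal T$ is a contraction of $\{|w-\psi|\le M\}$ in the supremum norm. Its iterates increase from a subsolution and decrease from a supersolution. As $M$ can be arbitrarily large, this gives existence, uniqueness and comparison for the scheme with $\widehat F$.

That scheme commutes with translations in $r$ and with the addition of constants. By comparison, the inequalities defining $\mathcal M$ pass from $w^{n-1}$ to $w^n$. The projections are therefore inactive. ∎

In particular, (4.2) shows that for any penalization

$$\psi-2\Lambda n\tau\le w^n\le\psi+K+2\Lambda n\tau. \tag{4.4}$$

### 4.2. A convergence result of Barles–Souganidis type

Let $w^*(t,x,r)$ and $w_*(t,x,r)$ be the upper and lower limits of $w^n(x',r')$ as the steps tend to zero and $(n\tau,x',r')\to(t,x,r)$, where $|x|<\rho$. The next proposition reduces convergence to a single estimate.

**Proposition 4.3.** *Let $(w^n)$ solve (4.1), starting from a penalization.*

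1. *We have $w_*\ge W^\rho$ for $t>0$.*
2. *Let $t_*\ge0$. Suppose that for each $s>t_*$ there is $P$ such that, for all sufficiently fine meshes of the sequence,*

$$w^n\le\psi+P|x|\qquad\text{whenever }n\tau\ge s. \tag{4.5}$$

*Then $w^*(t,x,r)\le W^\rho(t-t_*,x,r)$ for $t>t_*$.*

*Proof.* (1) Take $\varphi$ from Lemma 3.2 and, for $\varepsilon+n\tau\le T$, put

$$\hat w^n=\varphi(\varepsilon+n\tau,\cdot)-2\eta(1+n\tau)\in\mathcal M .$$

Since $F^\xi[\hat w^n]-F^0[\hat w^n]\ge A_1f(\xi)/2-C|\xi|$, the infimum defining $F[\hat w^n]$ may be restricted to a ball independent of the mesh. On this ball, Taylor's formula gives, uniformly on the grid,

$$\tau^{-1}g(\hat w^{n-1}-\hat w^n)+F^\xi[\hat w^n]=-\varphi_t+2\eta+\mathcal H^\xi[\varphi]+O(\tau+h+k).$$

Here we used $\delta_r^+\varphi+\delta_r^-\varphi=k^2(\varphi_{rr}+\theta\varphi_r^2)+O(k^3)$. Thus $\hat w$ is a subsolution on fine meshes.

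By Lemma 3.1, $\hat w^0\le\psi+C|x|-\eta$. This is at most $\psi$ near $x=0$, and exceeds $\psi$ by a bounded amount elsewhere. Hence $\hat w^0\le w^0$ on fine meshes, and Lemma 4.2 gives

$$w_*(t,x,r)\ge W^{\rho'}(t+\varepsilon,x,r)-\eta(3+2t)\qquad\text{for }t+\varepsilon<T.$$

Since $T$ is arbitrary, it remains to let $\eta\to0$, $\varepsilon\to0$ and $\rho'\downarrow\rho$.

(2) Put $U=e^{w^*}$ for $t>t_*$. This function is upper semicontinuous, and $\log U$ is Lipschitz in $r$. By (4.4) and (4.5), $U$ is comparable to $\ell$, locally uniformly in $t$, and $U(t,0,r)\le\ell(r)$.

Fix $\xi\in\mathbb R^d$. At interior nodes, (4.1) implies $\tau^{-1}g(w^{n-1}-w^n)+F^\xi[w^n]\ge0$. Suppose that $w^*-\varphi$ has a strict local maximum, with $\varphi$ smooth. As in Barles and Souganidis (1991), along a subsequence this point is a limit of discrete local maximum points of $w-\varphi$. At those points, monotonicity allows us to replace the differences of $w$ by those of $\varphi$. In the limit we get $\varphi_t\le\mathcal H^\xi[\varphi]$. Hence $U$ is a viscosity subsolution of the linear equation $U_t=\mathcal L^\xi U$.

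We deduce that $U$ satisfies (3.2) when $t-s>t_*$. Consider a segment $x(t)$, $t_0\le t\le t_1$, in $\{|x|<\rho\}$, with $\dot x=\xi$ and $t_0>t_*$. Then $Y(t,r)=U(t,x(t),r)$ is a viscosity subsolution of

$$Y_t=a(x(t))Y_{rr}+\big(b\cdot x(t)-f(\xi)\big)Y_r . \tag{4.6}$$

To see this, add $\|x-x(t)\|_2^2/\varepsilon$ to a test function and let $\varepsilon\to0$. The added term is annihilated by $\partial_t-\mathcal L^\xi$.

By mollification, choose a smooth $\chi$, with derivatives of order $O(\ell)$, such that $Y(t_0,\cdot)\le\chi\le(1+\eta)Y(t_0,\cdot)$. Let $\Psi$ be the classical solution of (4.6) with initial value $\chi$, given by a Gaussian expectation. For large $C$, the function

$$\Psi+\varepsilon e^{Ct}\cosh(2A_2r)+\frac{\varepsilon}{t_1-t}$$

is a smooth strict supersolution. It exceeds $Y$ at $t_0$, near $t_1$ and for large $|r|$. The definition of a viscosity subsolution excludes a positive interior maximum of $Y$ minus this function. Thus $Y\le\Psi$ for $t<t_1$. Letting $\eta\to0$ proves (3.2), since every segment can be slightly prolonged.

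Finally, take $t_*<s<t$ and a simple strategy with horizon $t-s$ and $|X|\le\rho'<\rho$. Applying (3.2) conditionally on each interval of its partition gives

$$U(t,x,r)\le\mathbb E[U(s,0,R_{t-s})]\le\mathbb E[\ell(R_{t-s})].$$

Hence $w^*(t,x,r)\le W^{\rho'}(t-s,x,r)$. Let $\rho'\uparrow\rho$ and $s\downarrow t_*$. ∎

### 4.3. Construction of barriers

We first reduce (4.5) to a one-dimensional recursion. Assume that $w^0(0,\cdot)=\psi$ and, for $ih\le\rho$, set

$$c_i^n=\sup\{w^n(x,r)-\psi(r):\ |x|=ih,\ r\in k\mathbb Z\}.$$

**Lemma 4.4.** *We have $c_0^n\le0$. For $i,n\ge1$ and every $v\ge0$,*

$$\frac1\tau\,g(c_i^{n-1}-c_i^n)+\frac vh\,g(c_{i-1}^n-c_i^n)+2A_2\overline f(v)+\Lambda\ge0. \tag{4.7}$$

*Proof.* At $x=0$ we have $F\le F^0=0$, so that $w^n(0,\cdot)\le w^{n-1}(0,\cdot)$.

For $i\ge1$, take points $(x,r)$ along which the supremum $c_i^n$ is approached. At these points,

$$w^n(x,r\pm k)-w^n(x,r)\le\psi(r\pm k)-\psi(r)+o(1),$$

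and hence $F^0[w^n]\le\Lambda+o(1)$. Choose $j$ with $x_j\ne0$, insert $\xi=v\operatorname{sgn}(x_j)e_j$ in (4.1), and pass to the limit. ∎

For negative powers there is an explicit barrier that does not depend on the initial value.

**Lemma 4.5.** *Let $\theta<0$. For each $s>0$, (4.5) holds with a constant $P$ independent of the steps and of $K$.*

*Proof.* Put $\beta=-\theta$, $v=2\rho/s$ and $Q=(\Lambda+2A_2\overline f(v))/v$. Define

$$z_i^n=\Big(1-\frac{ih}{vn\tau}\Big)^+,\qquad \gamma_i^n=Qih-\frac1\beta\log z_i^n\in[0,\infty],$$

with the conventions $z_0^0=1$, $z_i^0=0$ for $i\ge1$, and $g(\infty)=1/\beta$.

Let $i,n\ge1$ and $z_i^n>0$. We claim that $z_i^n-z_i^{n-1}\le1/n$. If $z_i^{n-1}>0$, the difference equals $ih/(v\tau n(n-1))<1/n$. Otherwise $z_i^n\le1-(n-1)/n$. Therefore

$$\frac1\tau g(\gamma_i^{n-1}-\gamma_i^n)=\frac{1-z_i^{n-1}/z_i^n}{\beta\tau}\le\frac1{\beta n\tau z_i^n},$$

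$$\frac vh g(\gamma_{i-1}^n-\gamma_i^n)=\frac v{\beta h}\Big(1-e^{\beta Qh}\Big(1+\frac h{vn\tau z_i^n}\Big)\Big)\le-vQ-\frac1{\beta n\tau z_i^n}.$$

So the left-hand side of (4.7), evaluated at $\gamma$, is nonpositive. That expression is strictly decreasing in $c_i^n$ and increasing in $c_i^{n-1}$ and $c_{i-1}^n$. Induction on $n$ and $i$ gives $c\le\gamma$.

For $n\tau\ge s$ we have $ih/(vn\tau)\le ih/(2\rho)\le1/2$. Thus $\gamma_i^n\le(Q+1/(\beta\rho))\,ih$. ∎

For $\theta\ge0$ we need the functions

$$H(P)=\sup_{v\ge0}\big(Pv-2A_2\overline f(v)\big),\qquad \widetilde H(P)=\sup_{v\ge0}\big(Pv-\tfrac12A_1\underline f(v)\big).$$

Let $\kappa=-g(-1)$, and fix $P_0\ge1$ with $H(\kappa P_0)\ge2\Lambda$. Call a slope $P\ge P_0$ *allowed* if $\theta=0$ or $Ph\le1$. By concavity of $z\mapsto-g(-z)$, allowed slopes satisfy $-g(-Ph)\ge\kappa Ph$. Put

$$D(P)=g^{-1}\big(\tau H(\kappa P)/2\big).$$

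**Lemma 4.6.** *Let $\theta\ge0$, let $P$ be allowed and let $m\ge0$.*

1. *If $c_i^{n-1}\le m+Pih+D(P)$ for all $i$, then $c_i^n\le m+Pih$ for all $i$.*
2. *Suppose that $c_i^n\le P_*ih$ for all $i$, with an allowed $P_*\ge P$. Then $c_i\le Pih$ holds for all $i$, and keeps holding, after a further time of at most*

$$\tau(1+\log_2P_*)+\rho\tau\sum_{j\ge0:\ 2^jP<P_*}\frac{2^jP}{D(2^jP)}. \tag{4.8}$$

*Proof.* (1) The conclusion holds for $i=0$. At the first index at which it fails, the left-hand side of (4.7) is strictly less than

$$\tfrac12H(\kappa P)-\kappa Pv+2A_2\overline f(v)+\Lambda .$$

For the $v$ attaining $H(\kappa P)$, this equals $\Lambda-H(\kappa P)/2\le0$, a contradiction.

(2) By (1), a bound with an allowed slope persists. Since $ih\le\rho$ and $D$ is nondecreasing, a slope in $[P',2P']$ can be lowered by $D(P')/\rho$ at each step until it reaches $P'$. This takes at most $1+\rho P'/D(P')$ steps. Sum over $P'=2^jP<P_*$. ∎

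For the opposite bound, define the nondecreasing functions

$$J(m)=\Lambda+\widetilde H\big(-g(-m^+)/h\big),\qquad \Gamma(m)=g^{-1}(\tau J(m)),$$

and let $(m_n)$ be the decreasing sequence given by $m_0=K$ and $m_n+\Gamma(m_n)=m_{n-1}$.

**Lemma 4.7.** *Let $\theta\ge0$ and $w^0=\psi+K\mathbf 1_{\{x\ne0\}}$. As long as $m_n\ge0$, we have $w^n\ge\psi+m_n\mathbf 1_{\{x\ne0\}}$. Moreover,*

$$\int_{m_n}^K\frac{dm}{J(m)}\le n\tau. \tag{4.9}$$

*Proof.* Put $\hat w^n=\psi+m_n\mathbf 1_{\{x\ne0\}}$. At $x=0$ both terms of (4.1) vanish. At $x\ne0$ we have $\delta_j^\pm\hat w^n\ge g(-m_n)$, and so

$$F[\hat w^n]\ge-J(m_n)=-\tau^{-1}g(m_{n-1}-m_n).$$

Thus $\hat w$ is a subsolution, and Lemma 4.2 applies.

Since $g^{-1}(z)\le z$, we have $m_{n-1}-m_n\le\tau J(m_n)$. The integral of $1/J$ over $[m_n,m_{n-1}]$ is therefore at most $\tau$, which gives (4.9). ∎

Finally, we express the Keller–Osserman condition in terms of the cost.

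**Lemma 4.8.** *The integral $\int^\infty dP/H(P)$ is finite if and only if $\int^\infty v^{-2}\log\overline f(v)\,dv$ is finite. The same holds for $\widetilde H$ and $\underline f$.*

*Proof.* The function $\pi(v)=2A_2\overline f(v)/v$ is continuous, strictly increasing and unbounded. Let $S$ be its inverse. For large $P$,

$$\tfrac12P\,S(P/2)\le H(P)\le P\,S(P).$$

The lower bound comes from choosing $v=S(P/2)$. The upper bound holds because only $v\le S(P)$ contribute to the supremum. So $1/H$ is integrable at infinity exactly when $1/(PS(P))$ is. By Fubini's theorem, for large $P_1$,

$$\int_{P_1}^\infty\frac{dP}{PS(P)}=\int_{P_1}^\infty\frac{dP}{P}\int_{S(P)}^\infty\frac{dv}{v^2}=\int_{S(P_1)}^\infty\frac{\log(\pi(v)/P_1)}{v^2}\,dv .$$

Since $v^{-2}\log v$ is integrable at infinity, the first assertion follows. The second is proved in the same way. ∎

### 4.4. The logarithm is critical

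We can now prove our first main result.

**Theorem 4.9.** *Consider the implicit scheme (4.1).*

1. *Let $\theta<0$. The scheme converges for every penalization. Moreover, on a fixed mesh, the solutions with flat penalty increase as $K\uparrow\infty$ to a solution with the exact singular initial value. This solution is finite for $n\ge1$, and it also converges as $(\tau,h,k)\to0$.*

2. *Let $\theta=0$ and $\int^\infty v^{-2}\log\overline f(v)\,dv<\infty$. The scheme converges for every penalization with $\tau\log K\to0$. In particular, when started from (4.3), it converges with no relation between $\tau$, $h$ and $k$.*

3. *Let $\theta>0$, or let $\theta=0$ and $\int^\infty v^{-2}\log\underline f(v)\,dv=\infty$. Fix $h$ and $T$, and use the flat penalty. Then, uniformly in $\tau$ and $k$,*

$$\inf\{w^n(x,r)-\psi(r):\ x\neq0,\ r\in k\mathbb Z,\ n\tau\le T\}\longrightarrow\infty\qquad\text{as }K\to\infty .$$

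*Proof.* (1) The first assertion follows from Lemma 4.5 and Proposition 4.3 with $t_*=0$.

On a fixed mesh, the solutions increase with $K$ by Lemma 4.2. They are bounded for $n\ge1$ by Lemma 4.5 with $s=\tau$. The limit lies in $\mathcal M$ for $n\ge1$ and solves (4.1), with $g(\infty)=1/|\theta|$ in the first step. It satisfies (4.5), so the proof of Proposition 4.3(2) applies to it. It also dominates the solution with $K=1/h$, to which Proposition 4.3(1) applies.

(2) Here $D(P)=\tau H(P)/2$. Since $H$ is superlinear, $P_*=K/\tau$ satisfies $D(P_*)\ge K$ on fine meshes. Lemma 4.6(1) gives $c_i^1\le P_*ih$. The time (4.8) is at most

$$\tau\big(1+\log_2(K/\tau)\big)+4\rho\int_{P/2}^\infty\frac{dP'}{H(P')}.$$

The first term tends to zero. By Lemma 4.8, the second is arbitrarily small for large $P$. Thus (4.5) holds for every $s>0$, and Proposition 4.3 gives convergence.

For (4.3) we have $K\le A_2\tau\overline f(\rho/\tau)$. Since $v^{-1}\log\overline f(v)\le\int_v^\infty z^{-2}\log\overline f(z)\,dz\to0$, it follows that $\tau\log K\to0$.

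(3) The function $J$ does not depend on $\tau$ or $k$. If $\theta>0$, it is bounded, because $g>-1/\theta$. If $\theta=0$, Lemma 4.8 applies. In both cases $\int^\infty dm/J(m)=\infty$. By (4.9), $m_n\to\infty$ as $K\to\infty$, uniformly for $n\tau\le T$. Lemma 4.7 concludes the proof. ∎

Let us say that a scheme *admits a Courant–Friedrichs–Lewy (CFL) condition* if there is a positive function $\tau_0$ such that the scheme converges for every penalization with $\tau\le\tau_0(h,k,K)$. The restriction may be arbitrarily severe, and it may depend on the size of the initial value.

**Corollary 4.10.** *Let $f(\xi)=\phi(\|\xi\|)$ for some norm on $\mathbb R^d$; this includes every symmetric $f$ when $d=1$. The implicit scheme admits a CFL condition if and only if*

$$\theta<0,\qquad\text{or}\qquad\theta=0\ \text{ and }\ \int^\infty\frac{\log\phi(v)}{v^2}\,dv<\infty .$$

*The same holds for the explicit scheme.*

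*Proof.* Both $\overline f$ and $\underline f$ are of the form $\phi(cv)$, so the two integral tests agree. For the implicit scheme, sufficiency follows from parts (1) and (2) of the theorem. In the remaining cases, part (3) provides $K=K(h)$ for which the solutions tend to infinity whatever the time step.

For the explicit scheme, fix $h,k,K,T$. By (4.4), the implicit iterates with $n\tau\le T$ stay in a subset of $\mathcal M$ on which $w-\psi$ is uniformly bounded. On a uniform neighborhood of this set in the supremum norm, $F$ is bounded and Lipschitz. There both schemes have the form

$$w^n=w^{n-1}+\tau F[w^{n-1}]+O(\tau^2).$$

By the discrete Gronwall lemma, they differ by at most $C(h,k,K,T)\,\tau$ when $\tau$ is small. We may take $T=1/h$ and decrease $\tau_0$ until this difference is at most $h$. Hence one scheme admits a CFL condition exactly when the other does. ∎

### 4.5. Convergence to a delayed value function

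In this subsection we assume that, for some $p>1$ and $C\geq1$,

$$C^{-1}|\xi|^p\le f(\xi)\le C|\xi|^p\ \text{ for }|\xi|\ge1,\qquad C^{-1}h\le\tau\le Ch. \tag{4.10}$$

Put $q=p/(p-1)$. Both $H(P)$ and $\widetilde H(P)$ are then comparable to $P^q$ for large $P$.

**Theorem 4.11.** *Assume (4.10), let $\theta\ge0$, and start (4.1) from the flat penalty. Suppose that the following limit exists in $[0,\infty]$:*

$$t_*=\begin{cases}\displaystyle\lim\ \frac{\tau\log\log K}{\log q},&\theta=0,\\[3mm] \displaystyle\lim\ \frac{(p-1)\,\theta\,\tau K}{\log(1/\tau)},&\theta>0.\end{cases}$$

*Then, as the steps tend to zero and $n\tau\to t>0$,*

$$w^n(x,r)\longrightarrow\begin{cases}W^\rho(t-t_*,x,r),&t>t_*,\\ +\infty,&t<t_*,\ x\ne0,\end{cases}$$

*locally uniformly in each of these regions, for $|x|<\rho$. In particular, the scheme converges in the sense of Definition 4.1 if and only if $t_*=0$.*

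*Proof.* We establish two facts:

(a) (4.5) holds for each $s>t_*$;

(b) $m_n\to\infty$ uniformly for $n\tau\le s$, for each $s<t_*$.

These suffice. Fact (a) gives the upper bound, by Proposition 4.3(2). Fact (b) and Lemma 4.7 give divergence for $t<t_*$. Together with $c_0^n\le0$, they also show that $w^{\lfloor s/\tau\rfloor}$ is itself a penalization when $s<t_*$. Restarting the scheme there, Proposition 4.3(1) yields $w_*(t,\cdot)\ge W^\rho(t-s,\cdot)$, and we let $s\uparrow t_*$. If $t_*=0$, we apply that proposition directly.

*First case: $\theta=0$.* We have $D(P)\ge c\tau P^q$ for $P\ge P_0$. For a large constant $C$, define $P_1=(CK/\tau)^{1/q}$ and $P_n=(CP_{n-1}/\tau)^{1/q}$ for $n\ge2$. Then $D(P_1)\ge K$ and $D(P_n)\ge\rho P_{n-1}$. Lemma 4.6(1) gives $c_i^n\le P_nih$, where

$$\log P_n\le q^{-n}\log K+\frac{\log(C/\tau)}{q-1}.$$

For $n=\lceil\log\log K/\log q\rceil$ we have $n\tau\to t_*$ and $\log P_n=O(\log(1/\tau))$. With $P_*=P_n$, the time (4.8) is at most $o(1)+CP^{1-q}$. This proves (a).

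For (b), put $\mu_n=\max(m_n,1)$. The recursion defining $m_n$ gives $\mu_{n-1}\le Ch^{-q}\mu_n^q$, and hence

$$\log\mu_n\ge q^{-n}\log K-\frac{\log(Ch^{-q})}{q-1}.$$

If $n\tau\le s<s'<t_*$, the first term is eventually at least $q^{(s'-s)/\tau}$. The second is $O(\log(1/\tau))$, and (b) follows.

*Second case: $\theta>0$.* Take the allowed slope $P_*=1/(h\log(1/h))$. We have $g^{-1}(z)=\theta^{-1}\log(1+\theta z)$ and $q-1=1/(p-1)$. By (4.10),

$$D(P_*)\sim\Gamma(\infty)\sim\frac{\log(1/\tau)}{(p-1)\theta}. \tag{4.11}$$

Lemma 4.6(1) gives $c_i^n\le(K-nD(P_*))^++P_*ih$. The first term vanishes from a time that tends to $t_*$. Since $D(P)\ge c\min(1,\tau P^q)$ for $P\ge P_0$, the further time (4.8) is at most

$$\tau(1+\log_2P_*)+C\tau P_*+CP^{1-q}=o(1)+CP^{1-q}.$$

This proves (a). Finally, for $n\tau\le s<t_*$, (4.11) gives

$$m_n\ge K-n\Gamma(\infty)\ge K\big(1-s/t_*-o(1)\big),$$

which proves (b). ∎

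We can also say exactly when the logarithm may be omitted if the scheme is started from Lazgham's profile.

**Corollary 4.12.** *Assume (4.10), and start (4.1) from (4.3). For $\theta\le0$ the scheme converges. For $\theta>0$ it converges if and only if $p\le2$. If $\theta>0$ and $p>2$, then $w^n\to\infty$ locally uniformly on $\{x\ne0\}$, for bounded times.*

*Proof.* The case $\theta\le0$ is contained in Theorem 4.9. Let $\theta>0$.

The proof of (a) above uses only $c_i^0\le K$ and $c_0^0=0$, and here $K\le C\tau^{1-p}$. For $p\le2$ we have $\tau K/\log(1/\tau)\to0$. Thus (4.5) holds for all $s>0$, and Proposition 4.3 gives convergence.

For $p>2$, consider

$$\hat w^n=\psi+A_1\tau f(x/\tau)-n\Gamma(\infty).$$

Since $g>-1/\theta$, we have $F[\hat w^n]\ge-J(\infty)$, so $\hat w$ is a subsolution. By (2.1), $\hat w^0\le w^0$. For $|x|\ge\delta$ and $n\tau\le T$, Lemma 4.2 and (4.11) give

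$$w^n-\psi\ge c\,\delta^p\tau^{1-p}-CT\tau^{-1}\log(1/\tau)\longrightarrow\infty.\qquad\blacksquare$$

**Remark 4.13.** The failure for $\theta=1$ has a simple interpretation when $u(r)=-e^{-Ar}$. Under the Markov chain, the last lot remains unsold with probability $\exp(-\int|\xi|\,dt/h)$. On that event, costs multiply the loss by $\exp(A\int f(\xi)\,dt)$. As $f$ is superlinear, the probability cannot be driven to zero in a bounded time while the product stays bounded. This mechanism depends on the fixed stencil. Our negative results do not concern schemes that can reach $x=0$ from any position in a single transition. ◇

## 5. Examples

We conclude with some consequences of the preceding results for $d=1$.

### 5.1. Quadratic costs

Let $f(\xi)=\lambda\xi^2$ and $\tau=h$, and use the implicit scheme with a flat penalty $K\to\infty$. Theorems 4.9 and 4.11, applied along subsequences, give the following table.

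| Unknown | The scheme converges | Penalty producing the delay $t_*$ |
|---|---|---|
| $V$ | if and only if $K=o(h^{-1}\log(1/h))$ | $K=t_*h^{-1}\log(1/h)$ |
| $\log(-V)$ | if and only if $\log\log K=o(1/h)$ | $K=\exp(2^{t_*/h})$ |
| $1/V$ | always, also for $K=\infty$ | none |

The thresholds do not depend on $u$, $b$, $\sigma$ or $\lambda$. In particular, they hold for the convex combinations of exponential utilities considered by Lazgham (2016, Section 5.2).

For $u(r)=-e^{-Ar}$, $b=0$ and $\sigma>0$, the optimal position is deterministic and monotone. The first case in the proof of Proposition 3.3 then shows that $W^\rho=W$ for $|x|<\rho$. By the explicit formula recalled in Lazgham (2016, Section 5.1), the delayed limit is

$$-Ar+x^2\sqrt{\frac{\lambda A^3\sigma^2}{2}}\,\coth\Big((t-t_*)\sqrt{\frac{A\sigma^2}{2\lambda}}\Big),\qquad t>t_* .$$

This function solves the HJB equation exactly. A check of the residual at times after $t_*$ therefore cannot detect the error.

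### 5.2. Costs of nearly exponential growth

Let $f$ be symmetric, with $\log f(\xi)\sim|\xi|/(\log|\xi|)^\alpha$ as $|\xi|\to\infty$. By Corollary 4.10, the logarithmic scheme admits a CFL condition if and only if $\alpha>1$. For $f(\xi)=\cosh\xi-1$, neither the scheme for $V$ nor the scheme for $\log(-V)$ admits one, although $V$ is finite for every positive horizon. The implicit scheme for $1/V$, started from $\mathbf 1_{\{x=0\}}/u(r)$, converges for all of these costs.

## References

J. Ackermann, T. Kruse and A. Popier (2026). Time discretization of BSDEs with singular terminal condition using asymptotic expansion. arXiv:2603.01838.

M. Bardi and M. Falcone (1990). An approximation scheme for the minimum time function. *SIAM J. Control Optim.* 28, 950–965.

G. Barles and P. E. Souganidis (1991). Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* 4, 271–283.

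E. Bayraktar and M. Ludkovski (2014). Liquidation in limit order books with controlled intensity. *Math. Finance* 24, 627–650.

O. Guéant and C.-A. Lehalle (2015). General intensity shapes in optimal liquidation. *Math. Finance* 25, 457–495.

F. Guilbaud, M. Mnif and H. Pham (2013). Numerical methods for an optimal order execution problem. *J. Comput. Finance* 16; arXiv:1006.0768.

J. B. Keller (1957). On solutions of $\Delta u=f(u)$. *Comm. Pure Appl. Math.* 10, 503–510.

N. V. Krylov (2000). On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields* 117, 1–16.

H. J. Kushner and P. Dupuis (2001). *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed. Springer.

M. Lazgham (2016). Numerical solution of a semilinear parabolic degenerate Hamilton-Jacobi-Bellman equation with singularity. arXiv:1609.00702.

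R. Osserman (1957). On the inequality $\Delta u\ge f(u)$. *Pacific J. Math.* 7, 1641–1647.

A. Schied, T. Schöneborn and M. Tehranchi (2010). Optimal basket liquidation for CARA investors is deterministic. *Appl. Math. Finance* 17, 471–489.
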